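# The Minimax Residual in Batch Stationary Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how nearly stationary a distribution can be made when a Markov chain is seen only through $n$ transitions drawn from an unknown probe distribution. Wen, Dai, Li and Schuurmans bounded the squared stationarity residual of an idealized power iteration by $\widetilde O(t^{-1/2})$ after $t$ steps. We determine the optimal residual for the batch problem itself. Suppose that the stationary density ratio is one of $N$ candidates, each bounded by $C$, whose pairwise log-ratios oscillate by at most $L$. Then the minimax squared total-variation residual is of order $\min\{1,CL\ln N/n\}$, with no assumption on mixing. For reversible chains the order is $\min\{1,C\ln N/n\}$, even when $L$ is infinite. Both rates are attained by a one-pass multiplicative iteration that needs no separate critic class and no completeness condition. Its guarantees hold with high probability, in KL or Hellinger divergence, and under misspecification.

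## 1 Introduction

The long-run behavior of a queue, a diffusion or a control policy is described by the stationary distribution of a Markov chain. Often the chain cannot be run, and one has only a log of isolated transitions. A queue, for instance, may have been inspected briefly on many unrelated occasions. One then tries to reweight the logged states so that the dynamics leave the weighted distribution unchanged.

Formally, let $\mathcal T$ be a transition kernel on a measurable space $\mathcal X$, with stationary distribution
$$\mu=\mathcal T\mu:=\int\mathcal T(\cdot|x)\,\mu(dx).$$
We observe independent pairs $\mathcal D=\{(x_i,x_i')\}_{i=1}^n$ with $x_i\sim p$ and $x_i'\sim\mathcal T(\cdot|x_i)$. Both $p$ and $\mathcal T$ are unknown. An estimate $\hat\tau$ of the ratio $\tau=d\mu/dp$ defines a distribution $\hat\mu\propto\hat\tau p$, whose *residual* is $\hat\mu-\mathcal T\hat\mu$.

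Wen et al. (2020) proposed the variational power method (VPM) for this problem. Their main result, Theorem 2, states that a random iterate of a damped power iteration satisfies
$$\mathbb E\|\mu_R-\mathcal T\mu_R\|_2^2=O(\ln t/\sqrt t).\tag{1}$$
The analysis takes $\mathcal T$ to be nonexpansive in $L^2$, and it assumes an oracle that returns the whole function $\mathcal T\mu_k$ up to square-integrable noise. With such an oracle, the rate has since been improved to $O(\ln^2t/t)$ (Yang et al., 2026).

A batch of transitions does not provide this oracle. On a large state space each iterate must be fitted within a model, and Section 2.1 shows that fitting can drive VPM away from $\mu$ even when the model is correct. We therefore replace the oracle by an assumption on the model, and ask what residual the data allow. The answer distinguishes two families of applications.

- **General chains**, such as those in average-reward off-policy evaluation. The optimal squared residual is of order $CL\ln N/n$.
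- **Reversible chains**, such as birth–death queues, Ornstein–Uhlenbeck transitions and Metropolis–Hastings samplers. The optimal order is $C\ln N/n$.

We make three contributions. First, we give an algorithm, the *Entropy Production Method* (EPM), that processes one transition per step. Second, we prove that its squared residual is $O(1/t)$, with no logarithm in $t$ and no dependence on the mixing time or the number of states. Third, we prove lower bounds for all estimators that match in $n$, $N$, $C$ and $L$ simultaneously.

## 2 Entropy Production Method

Two assumptions are in force throughout.

**Assumption 1 (stationarity).** The kernel $\mathcal T$ has a stationary distribution $\mu$ with a density $\tau$ relative to $p$.

**Assumption 2 (ratio model).** We are given a class $\mathcal F$ of at most $N$ measurable functions $f:\mathcal X\to[0,C]$. All are positive on a common set $S$ and zero elsewhere. Some $f^*\in\mathcal F$ satisfies $e^{-\varepsilon}\tau\le f^*\le e^{\varepsilon}\tau$, where $\varepsilon\in[0,1/2]$.

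The candidates need not be normalized, and $\varepsilon$ need not be known. For general chains we also use the following condition.

**Assumption 3 (logarithmic range).** For a known $L\ge1$,
$$\left|\ln\frac{f(x)g(y)}{f(y)g(x)}\right|\le L\qquad\text{for all }f,g\in\mathcal F,\ x,y\in S.$$

If the candidates take values in $[c,C]$ on $S$, one can take $L=\max\{1,2\ln(C/c)\}$. The inequality $f(x)g(y)\le e^Lf(y)g(x)$ is linear in $f$, so the condition extends to convex combinations $f$ of candidates.

Write $Q(dx,dx')=\mu(dx)\mathcal T(dx'|x)$. Both marginals of $Q$ equal $\mu$, so $Q$ is concentrated on $S\times S$. The chain is *reversible* if $Q$ is symmetric. We use $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ and the standard inequalities
$$\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu'),\qquad \|\nu-\nu'\|_1^2\le4H^2(\nu,\nu')\le4\,\mathrm{KL}(\nu\|\nu').\tag{2}$$

### 2.1 Instability of Projected Power Iteration

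On a class of normalized ratios, an exact VPM step is the $L^2(p)$ projection of a damped power step. As with off-policy temporal-difference learning (Baird, 1995), this composition can be unstable.

Consider a three-state cycle that advances with probability $1/2$ and otherwise stays put, so that $\mu$ is uniform. Let $p=(24,1,24)/49$, $\Delta=(2,1,-3)/18$ and $d=\Delta/p$. The model $\{\tau+sd:0\le s\le1\}$ is convex, positive and normalized, and it contains $\tau$. A step of size $\alpha$ maps $s$ to $\min\{1,(1+\alpha\kappa)s\}$, where
$$\kappa\,\mathbb E_p[d^2]=\frac12\sum_i\frac{\Delta_i(\Delta_{i-1}-\Delta_i)}{p_i}=\frac{49}{648}\Big(-\frac{10}{24}+1-\frac{12}{24}\Big)>0.$$
With step sizes $1/\sqrt k$, every start $s>0$ ends at the nonstationary point $s=1$, even with unlimited data. We need a different update.

### 2.2 Controlling the Residual

Let $\nu=h\mu$ be a probability distribution with $0<h<\infty$ on $S$. Write $\mathbb E_\nu$ for expectation over $x\sim\nu$ and $x'\sim\mathcal T(\cdot|x)$. Define
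$$u(x,x')=\ln\frac{h(x)}{h(x')},\qquad\Phi(\nu)=\mathbb E_\nu[u],\qquad\Psi(\nu)=\mathbb E_\nu[\tanh(u/2)].\tag{3}$$
The *entropy production* $\Phi(\nu)$ is the rate at which an infinitesimal damped power step decreases $\mathrm{KL}(\nu\|\mu)$. The quantity $\Psi$ is a bounded substitute for reversible chains.

**Lemma 1 (Residual and variance).**

(a) *If $|u|\le B$ on $S\times S$, then $\mathrm{KL}(\mathcal T\nu\|\nu)\le\Phi(\nu)$ and $\mathbb E_\nu[u^2]\le(2+B)\Phi(\nu)$.*

(b) *If the chain is reversible, then $H^2(\mathcal T\nu,\nu)\le2\Psi(\nu)$ and $\mathbb E_\nu[\tanh^2(u/2)]=\Psi(\nu)$.*

The proof is in Appendix A. The lemma says that the mean of a single test function, or *critic*, controls both the entire residual and the critic's own variance. That critic depends on the unknown $\tau$. We will substitute each candidate for $\tau$ and learn which substitution to trust.

### 2.3 Screening for Normalization

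A candidate with very small mass nearly satisfies every balance equation, so we first remove badly scaled candidates. Let $n\ge2$ and $t=\lfloor n/2\rfloor$, and set
$$\mathcal F_0=\Big\{f\in\mathcal F:\ \frac14\le\frac1t\sum_{i=t+1}^{2t}f(x_i)\le4\Big\}.\tag{4}$$
If this set is empty, put $\mathcal F_0=\mathcal F$. The first $t$ transitions are kept for the iteration.

### 2.4 A One-Pass Algorithm

We maintain two probability vectors on $\mathcal F_0$: one for the ratio and one for the critic. Both are updated through
$$F(b,z)=1-\frac{bz}{1+z},\qquad 0\le b\le\tfrac12,\quad|z|\le\tfrac1{20}.$$
The useful properties of $F$ are that it is affine in $b$ and that $1/F$ is concave in $z$. We use the link $\psi(u)=u/L$ for general chains and $\psi(u)=\tanh(u/2)$ for reversible chains.

**Algorithm 1 (Entropy Production Method).**

1. Form $\mathcal F_0$ by (4). Let $w_1$ and $v_1$ be uniform on $\mathcal F_0$.
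2. For $k=1,\dots,t$:
   - Set $\tau_k=\sum_fw_k(f)f$, $\ b_k(f)=f(x_k)/(2C)$ and $\bar b_k=\tau_k(x_k)/(2C)$.
   - For $g\in\mathcal F_0$, set
   $$z_k(g)=\frac1{20}\,\psi\Big(\ln\frac{\tau_k(x_k)\,g(x_k')}{\tau_k(x_k')\,g(x_k)}\Big)$$
   if $x_k,x_k'\in S$, and $z_k(g)=0$ otherwise. Let $\bar z_k=\sum_gv_k(g)z_k(g)$.
   - Update and renormalize:
   $$w_{k+1}(f)\propto w_k(f)\,F(b_k(f),\bar z_k),\qquad v_{k+1}(g)\propto\frac{v_k(g)}{F(\bar b_k,z_k(g))}.$$
3. Return $\hat\tau=t^{-1}\sum_{k=1}^t\tau_k$.

Each step takes $O(N)$ function evaluations and arithmetic operations. We write $\mu_k$ and $\hat\mu$ for the probability distributions proportional to $\tau_kp$ and $\hat\tau p$.

## 3 Convergence Analysis

Our first theorem covers both the returned estimate and, as in (1), a randomly selected iterate.

**Theorem 1 (Fast convergence without mixing).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$.*

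(a) *Under Assumption 3, EPM with $\psi(u)=u/L$ satisfies, with probability at least $1-\delta$,*
$$\max\Big\{\mathrm{KL}(\mathcal T\hat\mu\|\hat\mu),\ \frac1t\sum_{k=1}^t\mathrm{KL}(\mathcal T\mu_k\|\mu_k)\Big\}\le2560\,L\Big(\frac{C\ln(2N/\delta)}t+\varepsilon^2\Big).$$

(b) *If the chain is reversible, EPM with $\psi(u)=\tanh(u/2)$ satisfies, with probability at least $1-\delta$,*
$$\max\Big\{H^2(\mathcal T\hat\mu,\hat\mu),\ \frac1t\sum_{k=1}^tH^2(\mathcal T\mu_k,\mu_k)\Big\}\le5120\Big(\frac{C\ln(2N/\delta)}t+\varepsilon^2\Big).$$
*Assumption 3 is not needed for (b).*

Appendix B contains the proof. We have not optimized the constants.

The algorithm does not depend on $\delta$, so the bounds can be integrated. For $\varepsilon=0$ and $R$ uniform on $\{1,\dots,t\}$, part (a) and (2) give
$$\mathbb E\|\mu_R-\mathcal T\mu_R\|_1^2=O\big(CL\ln(2N)/t\big).$$
On a countable space this also bounds the squared Euclidean residual in (1). More generally, $\|\nu-\nu'\|_2^2\le4B\,H^2(\nu,\nu')$ for densities bounded by $B$.

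If $\varepsilon=0$ and the stationary distribution is unique, then $\|\hat\mu-\mu\|_1\to0$ in probability. Indeed, the normalized mixtures of $\mathcal F$ form a compact set in total variation. On this set the residual is continuous and vanishes only at $\mu$.

We next show that the rates cannot be improved. Let
$$\mathcal R(n,N,C,L)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mathcal T\hat\mu\|_1^2,$$
where the supremum is over all $(\mathcal X,\mathcal F,p,\mathcal T)$ satisfying Assumptions 1–3 with $\varepsilon=0$. The estimator is given $\mathcal X$, $\mathcal F$, $\mathcal D$ and even $p$. It may be randomized and may return any distribution. Define $\mathcal R_{\rm rev}$ in the same way over reversible chains. The value $L=\infty$ means that Assumption 3 is dropped.

**Theorem 2 (Minimax residual).** *For all $n\ge2$, $N\ge3$, $C\ge3$ and $L\in[1,\infty]$,*
$$\mathcal R(n,N,C,L)\asymp\min\Big\{1,\frac{CL\ln N}n\Big\},\qquad\mathcal R_{\rm rev}(n,N,C,L)\asymp\min\Big\{1,\frac{C\ln N}n\Big\},$$
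*where $\asymp$ hides only absolute constants. The lower bounds hold already for finite chains with a unique stationary distribution.*

The proof is in Appendix C. In particular, without reversibility or a bound on $L$, no uniform rate exists, even for three bounded candidates of which one is correct.

To see where $L$ comes from, picture a walk with downward drift $a$ on a ladder of length about $L/a$. Its stationary profile decays geometrically. If rare jumps return mass to the top, the profile can instead be flat. Confusing the two profiles can cost a residual of order $a$, yet the jumps that distinguish them have frequency only $a^2/L$. The proof couples many ladders so that no ladder's profile is revealed, even after order $\ln N$ jumps have been seen.

The $\varepsilon^2$ term extends Theorem 1 to infinite models. Suppose $\tau$ lies in a class with bounds $C$ and $L$ that has an $\varepsilon$-net of size $N(\varepsilon)$ in the metric $\sup_S|\ln f-\ln g|$. Running EPM on the best net gives
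$$\mathbb E\,\mathrm{KL}(\mathcal T\hat\mu\|\hat\mu)=O\Big(L\inf_{0<\varepsilon\le1/2}\Big\{\frac{C\ln(2N(\varepsilon))}n+\varepsilon^2\Big\}\Big).$$
When $\ln N(\varepsilon)=O(\varepsilon^{-\beta})$ and $C,L$ are fixed, the Hellinger residual is $O(n^{-1/(2+\beta)})$. Wen et al. quote this exponent, under a bracketing-entropy condition, for a single ratio-fitting step. Here it holds for the whole procedure. This extension is statistical only, since a net can be exponentially large.

## 4 Related Work

The iteration behind (1) is a stochastic Krasnosel'skii–Mann scheme; see Bravo and Cominetti (2024). Given a bounded-variance oracle for a nonexpansive map on a Hilbert space, Chen and Luo (2024) and Yang et al. (2026) reach squared residual $1/t$ up to logarithms. Their hypotheses and ours are not comparable, and we make no claim about general nonexpansive maps. Our bounds count observed transitions and include the error of function approximation.

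A second line of work estimates ratios by testing balance equations against a critic class (Nachum et al., 2019; R. Zhang et al., 2020; Uehara et al., 2021). To control the full residual in this way, the critics are assumed rich enough to represent the residuals of the candidates. Bellman calibration (van der Laan and Kallus, 2026b) needs no such class, but it controls the part of the residual visible to functions of the fitted ratio. Theorem 1 controls the residual against all bounded test functions.

The closest works are fitted occupancy-ratio evaluation (van der Laan and Kallus, 2026a) and adjoint Bellman tournaments (van der Laan, Syrgkanis and Kallus, 2026). They show that a ratio model suffices without completeness. Their main guarantees rest on the strict KL contraction supplied by discounting; the former also treats an undiscounted analogue. The tournament paper introduces pairwise log-ratio critics, which we also use. It decomposes the mean of the ideal critic into a KL decrease and a KL residual, and it keeps the decrease. We keep the residual, which remains informative without any contraction. To our knowledge, the mixing-free rates, the necessity of the factor $L$, and the separation between general and reversible chains are new.

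Several of our tools are classical. Entropy production is central to modified log-Sobolev inequalities (Bobkov and Tetali, 2006). Variance bounds like Lemma 1(a) are standard in density estimation (Yang and Barron, 1998), as is the square-root device of Appendix B (T. Zhang, 2006). Our updates draw on multiplicative weights for games (Freund and Schapire, 1999) and on the Prod algorithm (Cesa-Bianchi et al., 2007). Bounded replacements for log-ratios underlie $\rho$-estimation (Baraud et al., 2017). The reversible critic is related to classifying the order of a pair of states (Ceylan and Gutmann, 2018; Yair and Michaeli, 2021).

## 5 Conclusion

We have determined, up to absolute constants, the smallest stationarity residual attainable from a batch of transitions and a finite ratio model. A one-pass iteration attains it without any mixing condition, and irreversibility costs exactly the factor $L$. It remains open whether these rates can be reached in polynomial time for general high-dimensional parametric models.

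# Appendix

## A Properties of the Objectives

**Proof of Lemma 1.** Abbreviate $h=h(x)$ and $h'=h(x')$. The measures $Q_1=hQ$ and $Q_2=h'Q$ are probability measures, with second marginals $\mathcal T\nu$ and $\nu$ respectively. Moreover $dQ_1/dQ_2=e^u$, and $\mathbb E_\nu$ is expectation under $Q_1$.

(a) Passing to marginals gives $\Phi(\nu)=\mathrm{KL}(Q_1\|Q_2)\ge\mathrm{KL}(\mathcal T\nu\|\nu)$. Since $\mathbb E_\nu[e^{-u}]=1$, we also have $\Phi(\nu)=\mathbb E_\nu[e^{-u}-1+u]$. It remains to check that
$$u^2\le(2+\max\{u,0\})(e^{-u}-1+u).$$
For $u\le0$ this is Taylor's inequality. For $u\ge0$, the right side minus the left equals $(2+u)e^{-u}-2+u$. This vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$.

(b) The function $s=\tanh(u/2)=(h-h')/(h+h')$ is antisymmetric. By symmetry of $Q$,
$$\mathbb E_\nu[s]=\tfrac12\mathbb E_Q[(h-h')s]=\tfrac12\mathbb E_Q\frac{(h-h')^2}{h+h'}=\tfrac12\mathbb E_Q[(h+h')s^2]=\mathbb E_\nu[s^2].$$
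Passing to marginals again,
$$H^2(\mathcal T\nu,\nu)\le\mathbb E_Q\big(\sqrt h-\sqrt{h'}\big)^2\le\mathbb E_Q\frac{(h-h')^2}{h+h'}=2\Psi(\nu).\qquad\square$$

## B Convergence Analysis

**Proof of Theorem 1.** We treat both parts together. Put $(G_k,\Lambda)=(\Phi(\mu_k),L)$ in case (a) and $(G_k,\Lambda)=(\Psi(\mu_k),1)$ in case (b). Let $Z_k=\mathbb E_p[\tau_k]$. Then $\mu_k$ has density $h=\tau_k/(Z_k\tau)$ relative to $\mu$.

In case (a), the function $u$ in (3) satisfies $|u|\le L+2\varepsilon\le L+1$. Hence $0\le G_k\le2\Lambda$ in both cases.

We have $\hat\mu=\sum_kZ_k\mu_k/\sum_kZ_k$, and both $\mathrm{KL}$ and $H^2$ are jointly convex. By Lemma 1, it therefore suffices to show that, with probability at least $1-\delta$,
$$\max\Big\{\frac{\sum_kZ_kG_k}{\sum_kZ_k},\ \frac1t\sum_kG_k\Big\}\le2560\,\Lambda\Big(\frac{C\ln(2N/\delta)}t+\varepsilon^2\Big).\tag{5}$$
If $t<24C\ln(4N/\delta)$, this follows from $G_k\le2\Lambda$. Assume otherwise.

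**Step 1: screening.** Let $\hat m$ be the average of $t$ i.i.d. variables in $[0,C]$ with mean $m$. The multiplicative Chernoff bounds give
$$\Pr(\hat m\le m/2)\le e^{-tm/(8C)},\qquad\Pr(\hat m\ge2m')\le e^{-tm'/(3C)}\quad(m'\ge m).$$
Since $\mathbb E_p[f^*]\in[1/2,2]$, the candidate $f^*$ fails the test in (4) with probability at most $2e^{-t/(24C)}$. A candidate with mean outside $[1/8,8]$ passes with probability at most $e^{-t/(24C)}$. So, except with probability $2Ne^{-t/(24C)}\le\delta/2$, the set $\mathcal F_0$ contains $f^*$ and all its members have mean in $[1/8,8]$.

Condition on a screening sample with this property. Then $1/8\le Z_k\le8$ for every $k$. Let $\mathbb E_k$ denote expectation given also the first $k-1$ transitions. These determine $w_k$, $v_k$, $Z_k$ and $G_k$.

**Step 2: a pathwise inequality.** On the domain of $F$, we have $F>0$, and
$$\frac1{F(b,z)}=\frac1{1-b}-\frac b{(1-b)(1+(1-b)z)}$$
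is concave in $z$. Also
$$\frac1{F(b,z)}=1+bz-\frac{b(1-b)z^2}{1+(1-b)z}\le1+bz-\frac{bz^2}3.\tag{6}$$
The normalizing constant in the update of $w_k$ equals $F(\bar b_k,\bar z_k)$, because $F$ is affine in $b$. The one in the update of $v_k$ is at most $1/F(\bar b_k,\bar z_k)$, by concavity. Their product is thus at most one. Define
$$Y_k=\sqrt{\frac{F(\bar b_k,z_k(f^*))}{F(b_k(f^*),\bar z_k)}}.$$
It follows that $w_{k+1}(f^*)v_{k+1}(f^*)\ge w_k(f^*)v_k(f^*)/Y_k^2$. The product of these two weights starts at $N^{-2}$ or more and never exceeds one. Hence
$$\prod_{k=1}^tY_k\ge\frac1N.\tag{7}$$
The next two steps bound the conditional means of the two terms in
$$2Y_k\le\frac1{F(b_k(f^*),\bar z_k)}+F(\bar b_k,z_k(f^*)).\tag{8}$$

**Step 3: the first term.** Regard $\bar z_k$ as a function of the new pair $(x,x')$. In case (a) it has the form $\ell(x)-\ell(x')$ on $S\times S$, with $\ell$ bounded. In case (b) it is bounded and antisymmetric. In either case
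$$\mathbb E_k[\tau(x)\bar z_k]=\mathbb E_Q[\bar z_k]=0.$$
Evaluate $f^*$ and $\tau$ at $x$. Maximizing a quadratic in $\bar z_k$ gives
$$\mathbb E_k\Big[f^*\bar z_k-\frac{f^*\bar z_k^2}3\Big]=\mathbb E_k\Big[(f^*-\tau)\bar z_k-\frac{f^*\bar z_k^2}3\Big]\le\frac34\int_S\frac{(f^*-\tau)^2}{f^*}\,dp\le\frac32(\cosh\varepsilon-1)\le\varepsilon^2.$$
By (6),
$$\mathbb E_k\Big[\frac1{F(b_k(f^*),\bar z_k)}\Big]\le1+\frac{\varepsilon^2}{2C}.\tag{9}$$

**Step 4: the second term.** Let $y=20z_k(f^*)\in[-1,1]$, again regarded as a function of $(x,x')$. We claim that
$$\mathbb E_{\mu_k}\Big[y-\frac{y^2}{19}\Big]\ge\frac1\Lambda\Big(\frac{G_k}4-3\varepsilon^2\Big).\tag{10}$$
On $S\times S$ we have $y=\psi(u+\eta)$, where
$$\eta(x,x')=\ln\frac{f^*(x')}{\tau(x')}-\ln\frac{f^*(x)}{\tau(x)},\qquad|\eta|\le2\varepsilon.$$

In case (a), Lemma 1 and (2) give
$$|\mathbb E_{\mu_k}[\eta]|\le\varepsilon\|\mathcal T\mu_k-\mu_k\|_1\le\varepsilon\sqrt{2G_k}\le G_k/4+2\varepsilon^2$$
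and
$$\mathbb E_{\mu_k}[(u+\eta)^2]\le2(L+3)G_k+8\varepsilon^2\le8L(G_k+\varepsilon^2).$$
Therefore
$$L\,\mathbb E_{\mu_k}[y-y^2/19]\ge\tfrac34G_k-2\varepsilon^2-\tfrac8{19}(G_k+\varepsilon^2),$$
which implies (10).

In case (b), write $y=s+d$ with $s=\tanh(u/2)$. The function $d$ is antisymmetric and $|d|\le\varepsilon$. Symmetry of $Q$ and Lemma 1 give
$$|\mathbb E_{\mu_k}[d]|\le\frac\varepsilon2\,\mathbb E_Q|h-h'|=\varepsilon\,\mathbb E_{\mu_k}|s|\le\varepsilon\sqrt{G_k}\le G_k/4+\varepsilon^2.$$
Since $\mathbb E_{\mu_k}[y^2]\le2G_k+2\varepsilon^2$, we again obtain (10).

For $z=y/20$ we have $20z/(1+z)=y-y^2/(20+y)\ge y-y^2/19$. Thus
$$\mathbb E_k[F(\bar b_k,z_k(f^*))]=1-\frac{Z_k}{2C}\,\mathbb E_{\mu_k}\Big[\frac z{1+z}\Big]\le1-\frac{Z_k}{40C\Lambda}\Big(\frac{G_k}4-3\varepsilon^2\Big).\tag{11}$$

**Step 5: conclusion.** Combine (8), (9) and (11), using $Z_k\le8$ and $\Lambda\ge1$. This gives
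$$\mathbb E_k[Y_k]\le1-\gamma_k\le e^{-\gamma_k},\qquad\gamma_k:=\frac{Z_kG_k}{320\,C\Lambda}-\frac{\varepsilon^2}C.$$
Each $\gamma_k$ is determined before transition $k$, so $\mathbb E\prod_k(e^{\gamma_k}Y_k)\le1$. By (7), $\mathbb E\exp(\sum_k\gamma_k)\le N$. Markov's inequality then shows that, except with probability $\delta/2$,
$$\sum_kZ_kG_k\le320\,\Lambda\big(C\ln(2N/\delta)+t\varepsilon^2\big).$$
Since $Z_k\ge1/8$ and $G_k\ge0$, this proves (5). $\square$

## C Minimax Lower Bounds

The upper bounds in Theorem 2 follow from Theorem 1, inequality (2), and the trivial bound $\|\hat\mu-\mathcal T\hat\mu\|_1\le2$. Both risks are nondecreasing in $L$. It therefore suffices to prove the general lower bound for finite $L$ and the reversible one for $L=1$. We bound the average risk under a prior, so we may fix the estimator's internal randomness.

### C.1 A Nearly Uniform Code

Let $K=\lfloor(\log_3N)/10\rfloor$ and $m=\max\{1,16K^2\}$. Note that $K+1\ge(\ln N)/11$.

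**Lemma 2.** *There is a list $\Theta$ of at most $N$ words in $\mathbb Z_3^m$ with the following property. On any $q\le2K+1$ coordinates, every pattern has relative frequency between $\frac12 3^{-q}$ and $\frac32 3^{-q}$.*

*Proof.* For $K=0$ take $\Theta=\mathbb Z_3$. For $K\ge1$, draw $N$ independent uniform words. It suffices to treat $q=2K+1$, since smaller $q$ follow by summation.

The count of a fixed pattern on a fixed set of coordinates has mean $N3^{-q}\ge3^{7K}$. It deviates by more than half its mean with probability at most $2\exp(-3^{7K}/12)$. There are at most $(3m)^q$ such counts, and
$$\ln\big(2(3m)^q\big)\le13K^2<3^{7K}/12.$$
A union bound finishes the proof. $\square$

### C.2 Construction for General Chains

Set
$$a=\min\Big\{\frac1{15},\sqrt{\frac{CL(K+1)}{360n}}\Big\},\quad\rho=\frac{1-a}{1+a},\quad r=e^{-L/2},\quad D=\Big\lfloor\frac L{5a}\Big\rfloor,\quad M=4n^2.$$
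Then $D\ge3$. Since $\ln(1/\rho)\le5a/2$, we also have $\rho^D\ge r$.

**States.** There are $3m$ *ladders*, indexed by $(j,c)\in[m]\times\mathbb Z_3$. We call $j$ the ladder's *group*. Each ladder has one *site* at each level $k=0,\dots,D$, with level $0$ at the bottom. Each site contains $2M$ states, carrying *labels* $(i,\sigma)\in[M]\times\{\pm1\}$. These states form $S$, and $\mathcal X=S\cup\{o\}$. The probe distribution spreads mass $3/C$ uniformly over $S$ and puts the rest on $o$.

**Candidates.** A word $\theta\in\Theta$ gives ladder $(j,c)$ the *type* $\theta_j+c\in\mathbb Z_3$. Each group thus has one ladder of each type. The three types have profiles
$$\varphi_0(k)=1,\qquad\varphi_1(k)=r+(1-r)\rho^k,\qquad\varphi_2(k)=r.$$
Put $f_\theta=\varphi_s(k)/Z$ at level $k$ of a ladder of type $s$, and $f_\theta(o)=0$. Here $Z$ is chosen so that $\mathbb E_p[f_\theta]=1$.

The constant $Z$ does not depend on $\theta$, and the ladders of type $0$ alone give $Z\ge1/C$. Hence $f_\theta\le C$, and $f_\theta/f_{\theta'}\in[r,1/r]$ on $S$. The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ therefore has the required bounds $C$ and $L$.

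**Moves between sites.** From $o$, the chain moves to a uniform state in $S$. On a ladder, it moves down with probability $(1+a)/2$ if $k>0$, and up with probability $(1-a)/2$ if $k<D$.

From the bottom of a ladder of type $s$, the chain can also *jump*. For each ladder of type $s'$, it jumps to the top with probability $aW^{\rm top}_{ss'}/m$ and to the bottom with probability $aW^{\rm bot}_{ss'}/m$, where
$$W^{\rm top}=\begin{pmatrix}\frac12&0&0\\ \frac12&0&0\\0&1&1\end{pmatrix},\qquad W^{\rm bot}=\begin{pmatrix}2&\frac12&0\\0&\frac52-r&r\\0&0&1\end{pmatrix}.$$
With all remaining probability the chain stays at its site.

We use three properties of these matrices, each verified by direct calculation.

- **(W1)** Every row of $W^{\rm top}+W^{\rm bot}$ sums to $3$. The jump probability is thus $3a$ for every type.
- **(W2)** In each matrix, every row sum and every column sum is at least one sixth of the sum of all entries.
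- **(W3)** For the row vectors $\omega=(1,1,r)$ and $J=(1,r,r)$, we have $\omega W^{\rm top}=J$ and $\omega W^{\rm bot}=3\omega-J$.

**Labels.** The label is redrawn at every step. It is uniform, except when the chain enters an interior level $1\le k\le D-1$ from a neighboring level. For each interior site and each $i\in[M]$, fix a hidden sign $\xi_i$; we suppress the site in the notation. On a ladder of type $s$, the new label is $(i,\sigma)$ with probability
$$\frac{1+\sigma\xi_i\rho}{2M}\ \text{ from above},\qquad\frac{1-\sigma\xi_i\lambda_s(k)}{2M}\ \text{ from below},\qquad\text{where }\lambda_s(k)=\frac{\varphi_s(k+1)}{\varphi_s(k-1)}\in(0,1].$$
This defines the kernel $\mathcal T=\mathcal T_{\theta,\xi}$.

Let $\nu$ be any distribution on $\mathcal X$. Fix a ladder of type $s$, and let $\nu_k$ be the mass of its site at level $k$. Since $\rho(1+a)=1-a$, at every interior level we have
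$$(\mathcal T\nu)(k,i,+)-(\mathcal T\nu)(k,i,-)=\frac{(1-a)\xi_i}{2M}\big(\nu_{k+1}-\lambda_s(k)\nu_{k-1}\big).\tag{12}$$
Here $\lambda_0(k)=1$. Using $\rho^{k-1}\ge r$ and $r\le e^{-1/2}$, we also get
$$1-\lambda_1(k)=\frac{(1-r)\rho^{k-1}(1-\rho^2)}{r+(1-r)\rho^{k-1}}\ge\frac{1-r}{2-r}(1-\rho^2)\ge\frac a2.\tag{13}$$

**Lemma 3.** *For every $\theta$ and $\xi$, the unique stationary distribution of $\mathcal T_{\theta,\xi}$ is $f_\theta p$.*

*Proof.* Up to a common factor, $f_\theta p$ gives each site mass $\varphi_s(k)$. The net downward flow across any edge of a ladder of type $s$ is
$$\frac{1+a}2\varphi_s(k+1)-\frac{1-a}2\varphi_s(k)=aJ_s.$$
Interior sites are therefore balanced. Note that $\varphi_s(0)=\omega_s$ and that there are $m$ ladders of each type. The top site loses $aJ_s$ and receives $a(\omega W^{\rm top})_s$. The bottom site receives $aJ_s+a(\omega W^{\rm bot})_s$ and loses $3a\omega_s$. Both are balanced by (W3).

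The index $i$ is always uniform, and the right side of (12) vanishes for $\nu=f_\theta p$. So labels also remain uniform within each site, and $f_\theta p$ is stationary.

Finally, $o$ is transient and all states of $S$ communicate. Indeed, jumps connect the types through $0\leftrightarrow1\leftrightarrow2$, and every interior label can be entered from above. This gives uniqueness. $\square$

### C.3 Proof of the General Lower Bound

Draw $\theta$ uniformly from $\Theta$, and draw all signs independently and uniformly. We also tell the estimator which transitions were jumps, which can only help it. Let $E$ be the event that

1. at most $K$ jumps are observed;
2. the source and destination groups of these jumps are all distinct;
3. the label indices $i$ of $x_1',\dots,x_n'$ are all distinct.

The expected number of jumps is
$$\frac{9an}{C(D+1)}\le\frac{45a^2n}{CL}\le\frac{K+1}8,$$
so condition 1 fails with probability at most $1/8$. Given which transitions are jumps, their source and destination groups are independent and uniform. So condition 1 holds and condition 2 fails with probability at most $2K^2/m\le1/8$. The label indices are independent and uniform, so condition 3 fails with probability at most $n^2/(2M)=1/8$. Hence $\Pr(E)\ge1/2$.

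**No ladder's type is revealed.** Fix data in $E$. By condition 3, each hidden sign occurs in at most one factor of the likelihood. Averaging over the signs therefore makes every label factor uniform. By (W1), the site moves other than jumps have probabilities that do not depend on $\theta$. The likelihood of $\theta$ is thus proportional to
$$\prod_{\text{jumps }(j,c)\to(j',c')}W_{\theta_j+c,\ \theta_{j'}+c'},\tag{14}$$
where each $W$ is $W^{\rm top}$ or $W^{\rm bot}$ according to the destination.

Suppose for a moment that the prior were uniform on $\mathbb Z_3^m$. By condition 2, the factors in (14) involve disjoint pairs of coordinates. By (W2), any given ladder would then have each type with posterior probability at least $1/6$.

This posterior probability is a ratio of prior means of two nonnegative functions, each depending on at most $2K+1$ coordinates. By Lemma 2, switching to the prior on $\Theta$ multiplies the numerator by at least $1/2$ and the denominator by at most $3/2$. Consequently,
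$$\Pr(\text{a given ladder has type }s\mid\text{data})\ge\frac1{18}\qquad\text{for every ladder and every }s.\tag{15}$$

**Uncertain types force a residual.** Let $\nu$ be the estimator's output on the fixed data. At least $3M/4$ indices $i$ occur in no observed destination. For each such index, the sign $\xi_i$ at any interior site is still uniform given the data and $\theta$.

The two states $(k,i,\pm)$ contribute to $\|\mathcal T\nu-\nu\|_1$ at least the absolute difference between (12) and the fixed number $\nu(k,i,+)-\nu(k,i,-)$. For a uniform sign $\xi$ and reals $A,B$, we have $\mathbb E|\xi A-B|\ge|A|$. Sum over the unobserved indices and use $\frac34\cdot\frac{1-a}2\ge\frac13$. Given the data and $\theta$, the expected contribution of the site is then at least
$$\tfrac13\big|\nu_{k+1}-\lambda_s(k)\nu_{k-1}\big|.$$

For $A,B\ge0$ and $\lambda\in[0,1]$, the triangle inequality gives
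$$|A-B|+|A-\lambda B|\ge(1-\lambda)\max\{A,B\}.$$
Average over $\theta$, keeping only types $0$ and $1$, and apply (13) and (15). The site contributes in expectation at least
$$\frac13\cdot\frac1{18}\cdot\frac a2\max\{\nu_{k-1},\nu_{k+1}\}\ge\frac a{216}(\nu_{k-1}+\nu_{k+1}).$$
Since $D\ge3$, every site is adjacent to an interior site. The state $o$ contributes $\nu(o)$, because it is never entered. On $E$ we therefore have
$$\mathbb E\big[\|\mathcal T\nu-\nu\|_1\mid\text{data}\big]\ge\nu(o)+\frac a{216}\nu(S)\ge\frac a{216}.$$
Jensen's inequality and $\Pr(E)\ge1/2$ now give
$$\mathcal R(n,N,C,L)\ge\Big(\frac a{432}\Big)^2\ge\frac1{432^2}\min\Big\{\frac1{225},\frac{CL\ln N}{3960\,n}\Big\}.\qquad\square$$

### C.4 Proof of the Reversible Lower Bound

We use Assouad's hypercube argument. Redefine $m=\lfloor\log_2N\rfloor$ and $a^2=\min\{1/25,\,Cm/(15n)\}$. Let $S=[m]\times\{\pm1\}$ and $\mathcal X=S\cup\{o\}$. As before, $p$ spreads mass $3/C$ uniformly over $S$ and puts the rest on $o$. For $\theta\in\{\pm1\}^m$, set
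$$\mu_\theta(j,\sigma)=\frac{1+a\sigma\theta_j}{2m}.$$
From any state in $S$, the next state is drawn from $\mu_\theta$. From $o$, it is drawn from the uniform distribution $U$ on $S$.

The unique stationary distribution is $\mu_\theta$, and $Q=\mu_\theta\otimes\mu_\theta$ is symmetric. The $2^m\le N$ ratios $\mu_\theta/p$ are bounded by $C$. They satisfy Assumption 3 with $L=1$, because $\big(\frac{1+a}{1-a}\big)^2\le9/4<e$.

For any distribution $\nu$, we have $\mathcal T\nu=\mu_\theta+\nu(o)(U-\mu_\theta)$, $\ \|U-\mu_\theta\|_1=a$ and $\nu(o)\le\|\nu-\mathcal T\nu\|_1$. Therefore
$$2\|\nu-\mathcal T\nu\|_1\ge\|\nu-\mu_\theta\|_1\ge\sum_{j=1}^m\Big|\nu(j,+)-\nu(j,-)-\frac{a\theta_j}m\Big|.\tag{16}$$
If two words differ only in coordinate $j$, the KL divergence between their laws of $\mathcal D$ is
$$\frac{3n}C\cdot\frac am\ln\frac{1+a}{1-a}\le\frac{15na^2}{2Cm}\le\frac12.$$
By Pinsker's inequality, these two laws have overlap at least $1/2$. The two corresponding values of the $j$th term in (16) sum to at least $2a/m$. Under the uniform prior on $\theta$, each term thus has mean at least $a/(2m)$.

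It follows that $\mathbb E\|\hat\mu-\mathcal T\hat\mu\|_1\ge a/4$, and hence $\mathcal R_{\rm rev}\ge a^2/16$. Since $m\ge(\ln N)/2$, this completes the proof of Theorem 2. $\square$
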